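# Learning Nash Equilibria in Monotone Games by Bursts of Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex games in which each player observes only her own cost at the played joint action. Tatarenko and Kamgarpour showed that a Gaussian sampling algorithm learns Nash equilibria of merely monotone games once a Tikhonov term is added. We ask how fast the algorithm can be without that term if the step sizes and sampling variances are chosen freely. We answer this for games that are monotone on the whole space, with Lipschitz game mapping and costs of linear growth. An explicit schedule, in which rare rounds use a very large variance, makes the gap of the last iterate decay as $t^{-1/8}$ up to a logarithmic factor, uniformly over the class. For four or more players, no schedule has a better exponent, and no schedule with non-increasing variance has any polynomial rate.

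## I. Introduction

An agent who does not know her cost function has to experiment. In payoff-based learning, she perturbs her action at random and converts the observed cost into a gradient estimate. The perturbation is usually treated as a source of bias, and its variance is decreased steadily to zero. However, the perturbation also changes the game that the agents play on average, and this change can be useful.

Plain payoff-based gradient play converges in strictly monotone games [2], [3], and rates are known under strong monotonicity [3], [4]. Under mere monotonicity, gradient play can cycle [5], [6]. Convergent methods therefore alter the update. Tatarenko and Kamgarpour [1], [7] added a vanishing Tikhonov term and proved convergence without a rate. Later last-iterate bounds also rely on regularization, with payoff feedback [8], noisy gradients [9] or exact gradients [10]. The payoff-based rates of [11] for merely monotone games concern averaged iterates.

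Two works are closer in spirit to this one. Mescheder et al. [12] showed that injected noise can locally stabilize adversarial training. Shugart and Altschuler [13] made exact-gradient descent-ascent converge by scheduling occasional negative steps.

The need for regularization is justified in [1] by the bilinear game of [5]. That game does not satisfy the assumption of [1] that costs grow at most linearly. Moreover, only decreasing variances are considered there. This suggests a question: *over all schedules of step sizes and variances, what is the best worst-case rate of the unregularized algorithm?*

We make three contributions. First, we show that a suitable mixture of Gaussian smoothings damps the rotation of any bounded Lipschitz monotone mapping, with constants that do not depend on how degenerate the mapping is. Second, we deduce a last-iterate rate of $t^{-1/8}\log^{5/2}t$ in general-sum games. To our knowledge, this is the first polynomial last-iterate rate for plain payoff-based gradient play that is uniform over merely monotone games of this class. Third, we prove that the exponent $1/8$ is optimal among all schedules and that non-increasing variances give at best a logarithmic rate. These results determine what exploration can achieve alone. We do not claim that it is faster than regularization.

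**Notations.** We write $[N]=\{1,\dots,N\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a random vector, $\|X\|_p=(\mathrm E\|X\|^p)^{1/p}$. The normal cone of a convex set $A$ is $\mathcal N_A$, and $\xi$ is a standard Gaussian vector. Positive constants $C,c$ may change from line to line. They depend only on the parameters $n,L$ below and on $p$.

## II. Problem Formulation

Consider $N$ players with action sets $A_i\subset\mathbb R^d$ and costs $J_i:\mathbb R^n\to\mathbb R$, where $n=Nd$. Let $A=A_1\times\dots\times A_N$. The *game mapping* is $M(x)=(\nabla_{x^i}J_i(x))_{i=1}^N$. Fix $L\ge3$.

**Assumption 1.** Each $A_i$ is nonempty, convex and compact, and $\|x\|\le L$ on $A$. Each $J_i$ is continuously differentiable and is convex in $x^i$.

**Assumption 2.** The mapping $M$ is $L$-Lipschitz and monotone on $\mathbb R^n$, that is, $\langle M(x)-M(y),x-y\rangle\ge0$ for all $x,y$.

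**Assumption 3.** $|J_i(x)|\le L(1+\|x\|)$ for all $x\in\mathbb R^n$ and $i\in[N]$.

Compared with [1], we add compactness, and we require monotonicity wherever the players may sample rather than only on $A$. No strictness is assumed. In particular, two players may face a bilinear zero-sum game throughout $A$ (Section V).

**Definition 1.** The *gap* of $x\in A$ is $\mathrm{Gap}(x)=\max_{y\in A}\langle M(x),x-y\rangle$.

By convexity, the gap bounds the sum of the players' gains from unilateral deviations. It is $C$-Lipschitz on $A$ and vanishes exactly at the Nash equilibria [14, Proposition 1.4.2].

## III. Payoff-Based Algorithm

A *schedule* is a pair of deterministic positive sequences $\beta(t),\sigma(t)$, $t\ge1$. Starting from $\mu(1)\in A$, player $i$ plays $x^i(t)=\mu^i(t)+\sigma(t)\xi^i(t)$, with independent standard Gaussian vectors $\xi^i(t)$, and updates

$$\mu^i(t+1)=\mathrm{Proj}_{A_i}\big[\mu^i(t)-\beta(t)F^i(t)\big],\qquad F^i(t)=J_i(x(t))\frac{\xi^i(t)}{\sigma(t)}.\tag{1}$$

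This is the algorithm of [1] with its regularization parameter set to zero. As there, the played actions may leave $A$.

Let $M_\sigma(x)=\mathrm E\,M(x+\sigma\xi)$. This mapping is smooth, monotone and $L$-Lipschitz. Let $\mathcal F_t$ denote the history before round $t$.

**Lemma 1.** Under Assumptions 1–3, $\|M\|\le C$ and $\|M_\sigma-M\|\le C\min(\sigma,1)$ on $\mathbb R^n$. Moreover,

$$\mathrm E[F(t)\mid\mathcal F_t]=M_{\sigma(t)}(\mu(t)),\qquad\|F(t)\|\le\frac{C(1+\|\xi(t)\|)^2}{\min(\sigma(t),1)}.$$

*Proof.* Let $e$ be a unit vector in the coordinates of player $i$. Convexity gives $\langle M(x),e\rangle\le(J_i(x+se)-J_i(x))/s$ for $s>0$. Letting $s\to\infty$ yields $\langle M(x),e\rangle\le L$. The bound on $M_\sigma-M$ follows from boundedness and Lipschitz continuity. The expectation is computed by Gaussian integration by parts, as in [1]. The last bound follows from Assumption 3. ∎

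**Assumption 4.** For $k=0,1,\dots$, call the rounds $4^{8k}\le t<4^{8(k+1)}$ *epoch $k$*. In this epoch, with $\eta=4^{-k}$,

$$\beta(t)=\eta^5,\qquad\sigma(t)=\max\big\{\eta,\ \eta^2\gcd(t,8^k)^2\big\}.$$

Thus $\eta$ is of order $t^{-1/8}$. Within the epoch, $\sigma(t)$ has period $8^k$ and takes the values $4^j$, $|j|\le k$. For $k\ge1$, their frequencies are

$$\pi_{-k}=1-2^{-k-1},\qquad\pi_j=\eta\,2^{-j-1}\ \ (|j|<k),\qquad\pi_k=\eta\,2^{-k}.\tag{2}$$

The rounds with $\sigma(t)>\eta$ are the *bursts*. Their frequency tends to zero.

**Theorem 1.** Under Assumptions 1–4, for every $p\ge2$ and $t\ge2$,

$$\|\mathrm{Gap}(\mu(t))\|_p\le C\,t^{-1/8}(\log t)^{5/2}.$$

Consequently, almost surely, $\mathrm{Gap}(\mu(t))=O(t^{-q})$ for every $q<1/8$, and the distance from $\mu(t)$ to the set of Nash equilibria tends to zero.

For any schedule, let $\mathcal R(t)$ be the supremum of $\mathrm E\,\mathrm{Gap}(\mu(t))$ over all initial points and all games satisfying Assumptions 1–3 with the given $N,d,L$.

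**Theorem 2.** Let $N\ge4$.

a) Every schedule satisfies $\limsup_{t\to\infty}t^{1/8}\,\mathcal R(t)>0$.

b) If $\sigma(t)$ is non-increasing, then $\limsup_{t\to\infty}(\log t)^{1/2}\,\mathcal R(t)>0$.

**Remark 1.** The schedule of Assumption 4 uses only the round number. It requires no knowledge of $N$, $d$, $L$ or a horizon, and no shared randomness.

## IV. Analysis of the Algorithm

A bounded mapping cannot rotate at a fixed angular speed at all distances. If it is also monotone, it must dissipate where the rotation fades, and the bursts sample this region. We first quantify this effect. We then show that it slows down the averaged dynamics, and finally we transfer the estimate to (1). The standard results we use are stated in Appendix A.

Fix an epoch $k\ge2$ and define $\bar M=\sum_j\pi_jM_{4^j}$. By Lemma 1 and (2),

$$\|\bar M-M\|\le C\eta+C\eta\sum_j2^{-j}\min(4^j,1)\le C\eta.\tag{3}$$

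### A. Rotation and Dissipation

Fix $x,u,v\in\mathbb R^n$ with $\|u\|,\|v\|\le a$. Define

$$\begin{aligned}\kappa_\sigma&=\langle DM_\sigma(x)u,v\rangle-\langle DM_\sigma(x)v,u\rangle,\\ Q_\sigma&=\langle DM_\sigma(x)u,u\rangle+\langle DM_\sigma(x)v,v\rangle\ge0.\end{aligned}$$

These measure rotation and dissipation in the plane of $u$ and $v$. Let $\bar\kappa,\bar Q$ be the same quantities for $\bar M$.

**Lemma 2.** $|\bar\kappa|\le C\big(a\sqrt{\bar Q/\eta}+\eta a^2\big)$.

*Proof.* As in Korn's inequality, we recover the skew part of a Jacobian from its symmetric part. Write $H=DM(x+\sigma\xi)$, which exists almost surely, and $S=(H+H^\top)/2\succeq0$. Let $\Omega=vu^\top-uv^\top$. Gaussian integration by parts gives

$$\sigma\kappa_\sigma=\mathrm E\langle M(x+\sigma\xi),\Omega\xi\rangle.\tag{4}$$

Since $M$ is Lipschitz, we may differentiate under the expectation. This gives $\partial_\sigma(\sigma\kappa_\sigma)=\mathrm E\langle H\xi,\Omega\xi\rangle$.

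By rotation invariance, $\mathrm E\langle M(x+\sigma e^{\theta\Omega}\xi),e^{\theta\Omega}\xi\rangle$ does not depend on $\theta$. Differentiating at $\theta=0$ and using (4) gives $\kappa_\sigma=-\mathrm E\langle H\Omega\xi,\xi\rangle$. Subtracting the two identities, we obtain

$$\sigma\,\partial_\sigma\kappa_\sigma=2\,\mathrm E\langle S\xi,\Omega\xi\rangle=2\,\mathrm E\big[\langle u,\xi\rangle\langle S\xi,v\rangle-\langle v,\xi\rangle\langle S\xi,u\rangle\big].\tag{5}$$

Next,

$$\mathrm E\big[\langle u,\xi\rangle^2\langle S\xi,\xi\rangle\big]\le Ca^2\min(1,1/\sigma),$$

and likewise for $v$. The bound $Ca^2$ follows from $\|S\|\le L$. The bound $Ca^2/\sigma$ follows from boundedness of $M$ and the identity $\mathrm E[P(\xi)\partial_jM_l]=\sigma^{-1}\mathrm E[(\xi_jP-\partial_jP)M_l]$, valid for polynomials $P$ and scalar components $M_l$ evaluated at $x+\sigma\xi$.

Apply the Cauchy–Schwarz inequality for the nonnegative form $\mathrm E\langle S\cdot,\cdot\rangle$ to (5). We get

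$$|\sigma\,\partial_\sigma\kappa_\sigma|\le Ca\sqrt{\min(1,1/\sigma)\,Q_\sigma}.$$

For $\sigma\in[4^{j-1},4^j]$, comparing Gaussian densities gives $Q_\sigma\le4^nQ_{4^j}$. Also, (4) gives $|\kappa_{4^k}|\le C\eta a^2$. Integrating in $\sigma$, we find for every $|l|\le k$ that

$$\begin{aligned}|\kappa_{4^l}|&\le C\eta a^2+Ca\sum_j\sqrt{\min(1,4^{-j})\,Q_{4^j}}\\&\le C\eta a^2+Ca\Big(\sum_j\frac{\min(1,4^{-j})}{\pi_j}\Big)^{1/2}\bar Q^{1/2}.\end{aligned}$$

Since $\pi_j\ge\eta2^{-j-1}$, the last sum is at most $2\eta^{-1}\sum_j2^{-|j|}\le6/\eta$. Averaging over $l$ with weights $\pi_l$ completes the proof. ∎

This explains the schedule. Using the scale $\sigma$ with frequency of order $\eta/\sqrt\sigma$ makes both the sum above and the sum in (3) converge.

We now pass to a three-point inequality that also accounts for the constraints. It is a weak analogue of angle-boundedness [15]. Let $T=\bar M+\mathcal N_A$.

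**Lemma 3.** Let $z_0,z_1,z_2\in A$ have mutual distances at most $a$, and let $g_l\in T(z_l)$. Put $\lambda_{lm}=\langle g_l-g_m,z_l-z_m\rangle\ge0$ and $\lambda=\sum_{l<m}\lambda_{lm}$. Then

$$|\langle g_1-g_0,z_2-z_1\rangle|\le C\big(\lambda+a\sqrt{\lambda/\eta}+\eta a^2\big).$$

*Proof.* Write $g_l=\bar M(z_l)+q_l$. The six numbers $\langle q_l,z_l-z_m\rangle$, $l\ne m$, are nonnegative and sum to at most $\lambda$. Hence $|\langle q_l,e\rangle|\le\lambda$ for each edge vector $e$ of the triangle. Removing the $q_l$ does not increase $\lambda$, so we may assume $g_l=\bar M(z_l)$.

For weights $\theta_l\ge1/6$ with sum one, put $z=\sum\theta_lz_l$, $g=\sum\theta_lg_l$ and $\Delta=\bar M(z)-g$. Whenever $\sum\alpha_l=0$,

$$\Big\langle\sum\alpha_lg_l,\sum\alpha_lz_l\Big\rangle=-\sum_{l<m}\alpha_l\alpha_m\lambda_{lm}.$$

Therefore $|\langle g-g_l,z-z_l\rangle|\le\lambda$, and monotonicity gives $\langle\Delta,z-z_l\rangle\ge-\lambda$. These three inner products have $\theta$-weighted sum zero, so each is at most $5\lambda$. It follows that $|\langle\Delta,e\rangle|\le6\lambda$ for every edge vector $e$.

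Let $u=z_1-z_0$ and $v=z_2-z_0$. Let "avg" denote the average over $z=z_0+su+s'v$ with $(s,s')\in[1/6,1/3]^2$. Integrating the derivatives of $\langle\Delta,e\rangle$ in $s$ and in $s'$ gives

$$\begin{aligned}|\mathrm{avg}\langle D\bar M(z)u,e\rangle-\langle g_1-g_0,e\rangle|&\le72\lambda,\\|\mathrm{avg}\langle D\bar M(z)v,e\rangle-\langle g_2-g_0,e\rangle|&\le72\lambda.\end{aligned}$$

In particular, $\mathrm{avg}\,\bar Q\le C\lambda$. By Lemma 2 and Jensen's inequality,

$$|\langle g_1-g_0,v\rangle-\langle g_2-g_0,u\rangle|\le C\big(\lambda+a\sqrt{\lambda/\eta}+\eta a^2\big).$$

The sum of the two inner products on the left is $\lambda_{01}+\lambda_{02}-\lambda_{12}$, so each obeys a bound of the same form. Finally, $\langle g_1-g_0,z_2-z_1\rangle=\langle g_1-g_0,v\rangle-\lambda_{01}$. ∎

### B. Decay of the Averaged Dynamics

Let $\Phi_s$ be the flow of $-\dot z\in T(z)$ on $A$, and let $r(z)=\min\{\|g\|:g\in T(z)\}\le C$. By Theorem 3, the flow is nonexpansive, and its speed $r(\Phi_sz)$ is non-increasing in $s$. For $\omega>0$, define

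$$K_\omega(z)=\inf_{y\in A}\big\{r(y)+\omega\|z-y\|\big\}.$$

This function is $\omega$-Lipschitz in $z$, non-decreasing in $\omega$, and non-increasing along the flow. Since $T$ has a zero, $K_\omega\le2L\omega$. By (3), $\mathrm{Gap}(y)\le C(r(y)+\eta)$ on $A$, and hence

$$\mathrm{Gap}(z)\le C\big(K_1(z)+\eta\big).\tag{6}$$

**Lemma 4.** There are constants $C_0,k_0$ such that, for $k\ge k_0$, $\omega\in[k^2\eta,1]$ and $s\ge C_0k^3/(\eta\omega^2)$,

$$r(\Phi_sz)\le(1+2/k)K_\omega(z)+C\eta\qquad\text{for all }z\in A.$$

*Proof.* Write $z(s)=\Phi_sz$ and $G=r(z)$. Fix $W\in[1,\eta^{-3}]$. For $h>0$, set

$$f_h(s)=\langle\dot z(s),z(s+h)-z(s)\rangle,\qquad I(h)=\frac1{Wh}\int_0^Wf_h(s)\,ds.$$

By dominated convergence, $I(0+)=W^{-1}\int_0^W\|\dot z\|^2\ge r(\Phi_Wz)^2$. Also, $\|z(s+h)-z(s)\|\le hr(y)+2\|z-y\|$ for every $y\in A$. Hence $I(2/\omega)\le GK_\omega(z)$.

We connect these two values by dyadic refinement, as in the construction of Young's integral. Put $z_l=z(s+lh)$ and $g_l=-\dot z(s+lh)$. Then

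$$2Wh\,[I(2h)-I(h)]=\int_0^W\langle g_1-g_0,z_2-z_1\rangle\,ds+\int_0^W[f_h(s+h)-f_h(s)]\,ds.$$

Since $|f_h|\le G^2h$, the last integral has absolute value at most $2G^2h^2$.

For the first integral, apply Lemma 3 with $a=2Gh$. Here $\lambda_{lm}=-\frac12\frac d{ds}\|z_l-z_m\|^2$, so $\int_0^W\lambda\,ds\le3G^2h^2$. The Cauchy–Schwarz inequality and the range of $W$ give

$$|I(2h)-I(h)|\le CG^2h\Big(\frac1W+\frac1{\sqrt{\eta W}}+\eta\Big)\le\frac{C_1G^2h}{\sqrt{\eta W}},$$

where we take $C_1\ge1$. Summing over $h=2^{-j}/\omega$, $j\ge0$, yields

$$r(\Phi_Wz)^2\le GK_\omega(z)+\frac{2C_1G^2}{\omega\sqrt{\eta W}}.$$

Choose $W=4C_1^2k^2/(\eta\omega^2)$, which lies in $[1,\eta^{-3}]$ when $k\ge2C_1$. The right side becomes $G(K_\omega(z)+G/k)$. Therefore

$$r(\Phi_Wz)\le\tfrac12(1+1/k)\,r(z)+\tfrac12K_\omega(z).$$

Iterate this $5k$ times, using that $K_\omega$ does not increase along the flow. Since $(3/4)^{5k}\le\eta$ and $k/(k-1)\le1+2/k$, the claim follows with $C_0=20C_1^2$. ∎

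### C. Convergence of the Algorithm

**Lemma 5.** Let $4^{8k}\le t_0\le t_1\le4^{8(k+1)}$ and $s=\eta^5(t_1-t_0)$. Then, for $p\ge2$,

$$\|\mu(t_1)-\Phi_s\mu(t_0)\|_p\le C\sqrt{\eta^3s}.$$

*Proof.* Write $\beta=\eta^5$, $z_t=\Phi_{\beta(t-t_0)}\mu(t_0)$ and $e_t=\mu(t)-z_t$. For $y\in A$, monotonicity of $T$ gives $\frac d{ds}\|y-z(s)\|^2\le2\langle\bar M(y),y-z(s)\rangle$ along the flow. Hence

$$\|\mu(t)-z_{t+1}\|^2\le\|e_t\|^2+2\beta\langle\bar M(\mu(t)),e_t\rangle+C\beta^2.$$

Nonexpansiveness of the projection in (1) now gives

$$\begin{aligned}\|e_{t+1}\|^2\le{}&\|e_t\|^2-2\beta\langle F(t)-M_{\sigma(t)}(\mu(t)),e_t\rangle\\&-2\beta\varphi_t(\mu(t),z_t)+C\beta^2(1+\|F(t)\|^2),\end{aligned}\tag{7}$$

where $\varphi_t(y,z)=\langle M_{\sigma(t)}(y)-\bar M(y),y-z\rangle$.

The Lipschitz constant of $\varphi_t$ on $A\times A$ is at most $C$ in a burst and at most $C2^{-k}$ otherwise. By (2), these constants sum to at most $C2^{-k}8^k=C/\eta$ over a period.

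Sum (7) over $t_0\le t<t'$, where $t'\le t_1$. Divide this range into full periods, preceded by at most one incomplete period. On each piece, freeze the arguments of $\varphi_t$ at their initial values. The frozen sum vanishes on a full period by the definition of $\bar M$. It vanishes on the incomplete period because $e_{t_0}=0$. The arguments move by at most $C\beta(1+\|F(t)\|)$ in round $t$. Thus

$$\Big|\sum_t\beta\varphi_t(\mu(t),z_t)\Big|\le\frac{C\beta^2}{\eta}\sum_t(1+\|F(t)\|).$$

By Lemma 1, $\|F(t)\|_{2p}\le C/\eta$, and the second term on the right of (7) is a martingale difference. Let $\mathcal E=\max_{t_0\le t\le t_1}\|e_t\|_{2p}$, and note that $\beta^2\eta^{-2}(t_1-t_0)=\eta^3s$. Theorem 4 and Hölder's inequality give

$$\mathcal E^2\le C\mathcal E\sqrt{\eta^3s}+C\eta^3s,$$

which proves the claim. ∎

Over a whole epoch, this bound is of order one. We therefore restart the comparison on shorter and shorter intervals.

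*Proof of Theorem 1.* The gap is bounded, so we may assume that $k$ exceeds a constant. Let $m\le2k$ be the largest integer with $2^{-m}\ge k^2\eta$. Define

$$Y_l(t)=\|K_{2^{-l}}(\mu(t))\|_p,\qquad T_l=\lceil C_0k^34^l\eta^{-6}\rceil.$$

Lemmas 4 and 5 imply, for times in the epoch or at its right endpoint,

$$Y_{l-1}(t+T_l)\le(1+2/k)Y_l(t)+Ck^{3/2}\eta,\qquad1\le l\le m.\tag{8}$$

To see this, use $y=\Phi_{\eta^5T_l}\mu(t)$ in the definition of $K_{2^{1-l}}$, and note that $2^{-l}\sqrt{\eta^8T_l}\le Ck^{3/2}\eta$. Similarly, Lemma 5 and the properties of $K_\omega$ give

$$Y_l(t+t')\le Y_l(t)+Ck^{3/2}\eta,\qquad0\le t'\le T_{l+1}.\tag{9}$$

Let $t_k=4^{8k}$. Suppose first that $t-t_k\ge T_1+\dots+T_m$. Start from the bound $Y_m\le Ck^2\eta$, which always holds, and apply (8) for $l=m,\dots,1$, ending at time $t$. Since $(1+2/k)^m\le e^4$, we obtain

$$Y_0(t)\le Ck^{5/2}\eta.\tag{10}$$

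For large $k$, we have $T_1+\dots+T_m\le C\eta^{-8}/k\le\eta^{-8}$. Hence (10) holds at the right endpoint of every sufficiently late epoch. By (3), passing from one epoch to the next changes $r$ and $K_1$ by at most $C\eta$. It follows that $Y_l(t_k)\le Y_0(t_k)\le Ck^{5/2}\eta$ for all $l$.

For the remaining $t$, write $t-t_k=t'+T_1+\dots+T_l$ with $0\le l<m$ and $0\le t'<T_{l+1}$. Apply (9) once and then (8) $l$ times. This gives (10) again.

The moment bound follows from (6) and (10). Markov's inequality with large $p$ and the Borel–Cantelli lemma give the almost sure rate. Convergence to the equilibrium set follows from continuity of the gap and compactness of $A$. ∎

## V. Worst-Case Examples

We prove Theorem 2 with two examples. The first limits how much a schedule can explore. The second hides the bilinear game of [5] so that exploration damps it only weakly.

It suffices to take $N=4$, $d=1$ and $A=[-1,1]^4$, since further players and coordinates can be made irrelevant. Fix a schedule. We may assume $\mathcal R(t)\to0$. For a finite interval $\mathcal I$ of rounds, put

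$$\bar\sigma=\min(\sigma,1),\qquad\nu=\beta/\bar\sigma,\qquad B(\mathcal I)=\sum_{t\in\mathcal I}\beta(t)\bar\sigma(t),\qquad V(\mathcal I)=\sum_{t\in\mathcal I}\nu(t)^2.$$

Given a monotone $1$-Lipschitz mapping $M$ on $\mathbb R^4$ with $\|M\|\le1$, define

$$J_i(x)=\int_0^{x_i}M_i(y,x_{-i})\,dy+\mathbf 1_{\{i=1\}}(3+x_3).$$

In both examples these costs are continuously differentiable, so Assumptions 1–3 hold.

If $1\le|\xi_1|\le2$ and $\xi_3\ge3$, then $J_1(\mu+\sigma\xi)\ge1+\sigma$ for every $\mu\in A$. Together with Lemma 1, this shows that the step $h=-\beta(t)F(t)$ satisfies, conditionally on $\mathcal F_t$,

$$\Pr\{h_1\ge\nu(t)\}\ge c,\qquad\Pr\{h_1\le-\nu(t)\}\ge c,\qquad\mathrm E\|h\|^4\le C\nu(t)^4.\tag{11}$$

In particular,

$$\Pr\big\{|\mu_1(t+1)|\ge\min(\nu(t),1)\big\}\ge c.\tag{12}$$

### A. The Bias of Exploration

Let $M(x)=(\phi(x_1),0,0,0)$, where $\phi(y)=\min(y,1)$ for $y\ge0$ and $\phi(y)=\frac12\max(y,-1)$ for $y<0$. Then $\mathrm{Gap}(\mu)\ge|\mu_1|/2$, so (12) implies $\nu(t)\to0$.

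Since $\phi(y)+\phi(-y)=\frac12\min(|y|,1)$, the smoothing of $\phi$ satisfies $\phi_\sigma(0)\ge c\bar\sigma$. Hence $(1+y)\phi_\sigma(y)\ge c\bar\sigma-2|y|$. Projection does not increase the distance to $-1$, and therefore

$$\mathrm E(1+\mu_1(t+1))^2\le\mathrm E(1+\mu_1(t))^2-c\beta(t)\bar\sigma(t)+C\beta(t)\mathcal R(t)+C\nu(t)^2.$$

Summing over $\mathcal I$ gives

$$B(\mathcal I)\le C\Big(1+V(\mathcal I)+\sum_{t\in\mathcal I}\beta(t)\mathcal R(t)\Big).\tag{13}$$

### B. A Weakly Damped Rotation

Write points of $\mathbb R^4$ as $(z,w)\in\mathbb R^2\times\mathbb R^2$. Let $M^z$ denote the first two components of $M$, and let $z^\perp=(z_2,-z_1)$. The next lemma is proved in Appendix B.

**Lemma 6.** There are absolute constants $c_0,C>0$ with the following property. For every $\omega\in(0,1/16]$, there is a smooth monotone $1$-Lipschitz mapping $M$ with $\|M\|\le1$ such that, for all $(z,w)\in A$ and $\sigma>0$,

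$$M^z(z,w)=c_0\omega z^\perp,\qquad\langle M^z_\sigma(z,w),z\rangle\le C\omega^2e^{-1/(4\sigma^2)}.$$

Run the algorithm on this game and write $\mu(t)=(z(t),w(t))$. Define

$$\chi(z)=1-(1-\|z\|^2)_+^2,\qquad X(t)=\mathrm E\,\chi(z(t)).$$

Projection onto $[-1,1]^2$ leaves $\chi$ unchanged. On this square, $\|z\|^2/2\le\chi(z)\le2\|z\|$. Since $\mathrm{Gap}(z,w)\ge c_0\omega\|z\|$,

$$X(t)\le C\mathcal R(t)/\omega.\tag{14}$$

The gradient $\nabla\chi(z)=4(1-\|z\|^2)_+z$ is Lipschitz, and $\nabla^2\chi(z)\succeq(4-12\|z\|^2)I$ off the unit circle. Taylor's formula therefore gives, for $z,y\in\mathbb R^2$,

$$\chi(z+y)\ge\chi(z)+\langle\nabla\chi(z),y\rangle+(2-12\|z\|^2)\|y\|^2-2\|y\|^4.$$

Apply this with $y=(h_1,h_2)$, and use (11), Lemma 6 and $\nu(t)\to0$. We obtain absolute constants $c_1,C_2$ and a round $t_0\ge2$, independent of $\omega$, such that for $t\ge t_0$ we have $C_2\nu(t)^2\le1$, $\beta(t)\le1$ and

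$$X(t+1)\ge X(t)+C_2\nu(t)^2\big(2c_1-X(t)\big)-C\omega^2\delta(t).\tag{15}$$

Here $\delta(t)=\beta(t)e^{-1/(4\sigma(t)^2)}\le2\beta(t)\bar\sigma(t)$.

### C. Proof of Theorem 2

Suppose that $\mathcal I\subset[t_0,\infty)$ and that $\mathcal R(t)\le c\omega$ on $\mathcal I$, with $c$ small enough. Then (14) gives $X(t)\le c_1$ on $\mathcal I$. Summing (15) yields

$$V(\mathcal I)\le C\big(1+\omega^2B(\mathcal I)\big).\tag{16}$$

Use this with a small constant $\omega$, enlarging $t_0$ so that the condition on $\mathcal R$ holds. The term $V(\mathcal I)$ in (13) can then be absorbed, and

$$B(\mathcal I)\le C\Big(1+\sum_{t\in\mathcal I}\beta(t)\mathcal R(t)\Big)\qquad\text{for all }\mathcal I\subset[t_0,\infty).\tag{17}$$

By (12), $X(t_0)\ge x_0$ for some $x_0\in(0,2c_1]$ independent of $\omega$. By (15), $X(t+1)\ge\min(X(t),2c_1)-C\omega^2\delta(t)$. Induction and (14) now give, for all $\omega\le1/16$ and $t\ge t_0$,

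$$\mathcal R(t)\ge c\,\omega\Big(x_0-C\omega^2\sum_{u<t}\delta(u)\Big).\tag{18}$$

*Part a).* We may assume $\mathcal R(t)\le t^{-1/8}$ for all large $t$. Take $\mathcal I=[t,2t)$ with $t$ large, and put $Z=t^{-1/4}B(\mathcal I)$. Inequality (16) with $\omega=Ct^{-1/8}$ gives $V(\mathcal I)\le C(1+Z)$. Since $\beta=(\beta\bar\sigma)^{1/2}\nu^{1/2}$, Hölder's inequality gives

$$\sum_{u\in\mathcal I}\beta(u)\le B(\mathcal I)^{1/2}\,V(\mathcal I)^{1/4}\,t^{1/4}.$$

Substituting into (17), we get $Z\le C+CZ^{1/2}(1+Z)^{1/4}$. Hence $Z\le C$.

Summing over dyadic intervals shows that $\sum_{u<t}\delta(u)=O(t^{1/4})$. In (18), take $\omega$ to be a sufficiently small fixed multiple of $t^{-1/8}$. Then $\mathcal R(t)\ge c\omega x_0/2$ for all large $t$, which proves a).

*Part b).* Suppose that $\sigma$ is non-increasing and $\mathcal R(t)=o((\log t)^{-1/2})$. We show that $\sum_t\delta(t)<\infty$. Inequality (18) with a small fixed $\omega$ then contradicts $\mathcal R(t)\to0$.

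Put $\tau_t=\sum_{u=t_0}^t\beta(u)\le t$. If $\tau_t$ is bounded, the claim is immediate. Otherwise, apply (17) to $[t_0,t]$ and split the sum according to whether $\tau_u\le\sqrt{\tau_t}$. This gives

$$\bar\sigma(t)\tau_t\le B([t_0,t])\le C+C\sqrt{\tau_t}+o\big(\tau_t/\sqrt{\log\tau_t}\big).$$

Thus $\sigma(t)^2\log\tau_t\to0$. Eventually $\delta(t)\le\beta(t)\tau_t^{-2}$, which is summable. ∎

## VI. Conclusions

In games that are monotone on the whole space and have costs of linear growth, the sampling variance can replace the Tikhonov term. Rare bursts of exploration give the rate $t^{-1/8}$ up to a logarithmic factor. For four or more players, this exponent is optimal, and non-increasing variances cannot give a polynomial rate.

The bursts evaluate costs far outside the action sets, and we prove convergence to the equilibrium set rather than to a selected equilibrium. The optimal logarithmic factor and the optimal exponents for two or three players remain open.

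## Appendix

### A. Supporting Theorems

The operator $T=\bar M+\mathcal N_A$ is maximal monotone with domain $A$, because $\bar M$ is monotone and Lipschitz on $\mathbb R^n$ [16]. It has a zero because $A$ is compact and convex [14, Corollary 2.2.5].

**Theorem 3** ([16, Theorem 3.1]). Let $T$ be maximal monotone. For every $z$ in its domain, $-\dot z(s)\in T(z(s))$ has a unique Lipschitz solution $z(s)=\Phi_sz$ starting at $z$. The maps $\Phi_s$ are nonexpansive. The least norm of an element of $T(z(s))$ is non-increasing in $s$ and equals $\|\dot z(s)\|$ for almost every $s$.

**Theorem 4** (Burkholder's inequality [17], combined with Minkowski's inequality). For $p\ge2$, real martingale differences $D_j$ satisfy $\|\sum_jD_j\|_p\le C_p(\sum_j\|D_j\|_p^2)^{1/2}$.

**Theorem 5** ([18]). Let $\mathcal B\subset\mathbb R^n$ be nonempty, compact and convex, and let $\mathcal G\subset\mathbb R^n\times\mathcal B$ be a monotone set. For every $x\in\mathbb R^n$, there is $y\in\mathcal B$ such that $\mathcal G\cup\{(x,y)\}$ is monotone.

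By Zorn's lemma, a monotone mapping with values in $\mathcal B$ therefore extends to one on all of $\mathbb R^n$. The extension is continuous almost everywhere [19], and hence measurable.

### B. Verification of Lemma 6

*Construction.* Let $\Psi(w)=\sqrt{1+\|w\|^2}$. This function is convex, and $\nabla^2\Psi\succeq cI$ for $\|w\|\le8$. Choose smooth functions $\theta,b:\mathbb R^2\to[0,1]$ such that:

- $\theta=1$ for $\|w\|\le5$, and $\theta=0$ for $\|w\|\ge6$;
- $b=1$ for $5\le\|w\|\le6$, and $b=0$ unless $4<\|w\|<7$.

In particular, $\|\nabla\theta\|\le Cb$. For a small constant $\varepsilon>0$, define on the convex set $\mathcal Z=\{\|z\|\le1\}$

$$U(z,w)=\Big(\varepsilon\big[\theta(w)z^\perp+b(w)^2\|z\|^2z\big],\ \nabla\Psi(w)\Big).$$

The quadratic form of $DU$ at a vector $(u,v)$ is at least

$$\varepsilon b^2\|z\|^2\|u\|^2-C\varepsilon b\|z\|\|u\|\|v\|+\langle\nabla^2\Psi\,v,v\rangle.$$

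This is nonnegative for small $\varepsilon$, so $U$ is monotone on $\mathcal Z$.

On $\mathcal O=\{\|w\|\ge8+\|z\|\}$, set $U=(0,\nabla\Psi(w))$. The two definitions agree on the overlap. We check monotonicity for $(z,w)\in\mathcal O$ and $(z',w')\in\mathcal Z$. If $\|w'\|\ge7$, it follows from convexity of $\Psi$. Otherwise, the first unit of length of the segment from $w'$ to $w$ lies in the ball of radius $8$. Hence

$$\langle\nabla\Psi(w)-\nabla\Psi(w'),w-w'\rangle\ge c\|w-w'\|\ge c(1+\|z\|).$$

For small $\varepsilon$, this dominates $|\langle U^z(z',w'),z-z'\rangle|\le2\varepsilon(1+\|z\|)$.

By Theorem 5, extend $U$ to a monotone mapping on $\mathbb R^4$ with $\|U\|\le2$. Replace $U$ by $\frac12(U+\Sigma U\Sigma)$, where $\Sigma(z,w)=(-z,w)$. This preserves monotonicity and the values on $\mathcal Z\cup\mathcal O$, and makes $U^z$ odd in $z$.

The rescaled mapping

$$U_\omega(z,w)=\big(\sqrt\omega\,U^z(\sqrt\omega z,w),\ U^w(\sqrt\omega z,w)\big)$$

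is monotone and bounded by $2$. Convolve it with a fixed smooth radial probability density supported in the unit ball, and multiply by a small absolute constant. The result $M$ is smooth, monotone, $1$-Lipschitz and bounded by $1$.

Within distance $2$ of $A$, we have $\|w\|<4$ and $\|z\|<4\le\omega^{-1/2}$, so $U_\omega^z=\varepsilon\omega z^\perp$ there. Therefore $M^z=c_0\omega z^\perp$ within distance $1$ of $A$.

*Dissipation.* Let $\rho=\operatorname{div}_zM^z\ge0$. We claim that

$$\int_{\{\|z\|\le s\}\times\mathbb R^2}\rho\le C\omega^2s^4\qquad\text{for all }s\ge1.\tag{19}$$

For $\|z\|\le\omega^{-1/2}-1$, the explicit formula for $U$ gives $\rho\le C\omega^2(1+\|z\|^2)\mathbf 1_{\{\|w\|\le8\}}$. This proves (19) for $s\le\omega^{-1/2}-1$.

For larger $s$, we have $\sqrt\omega s\ge3/4$. Since $\|M^z\|\le C\sqrt\omega$, the divergence theorem bounds the integral over $\|z\|\le s$ by $C\sqrt\omega s$ for each $w$. By the definition of $U$ on $\mathcal O$, this integral vanishes unless $\|w\|\le C\sqrt\omega s$. The total is thus at most $C(\sqrt\omega s)^3\le C\omega^2s^4$, which proves (19).

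Now let $x\in A$. The integral of $\rho$ over the ball of radius $s$ about $x$ is zero for $s\le1$, and at most $C\omega^2s^4$ for $s\ge1$. Radial integration by parts gives

$$\mathrm E\,\rho(x+\sigma\xi)\le C\omega^2\int_1^\infty\sigma^{-6}s^5e^{-s^2/(2\sigma^2)}\,ds\le C\omega^2e^{-1/(4\sigma^2)}.$$

The left side is the trace of $D_zM^z_\sigma(x)$, whose symmetric part is positive semidefinite. Finally, $M^z_\sigma(0,w)=0$ by oddness. Hence, for $(z,w)\in A$,

$$\langle M_\sigma^z(z,w),z\rangle=\int_0^1\langle D_zM_\sigma^z(sz,w)z,z\rangle\,ds\le C\omega^2e^{-1/(4\sigma^2)}.\qquad∎$$
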